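# A Short Proof of Variance-Dependent Minimax Bounds for Fixed-Budget Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case expected simple regret in fixed-budget *best arm identification* (BAI) with contextual information. Kato, Imaizumi, Ishihara, and Kitagawa (2023) bound this regret from below in terms of the outcome variances, and show that their *Two-Stage Hirano–Imbens–Ridder* (TS-HIR) strategy has the same leading factor. We give a short, elementary proof of both bounds. First, we identify the squared leading factor as the top eigenvalue of a $K\times K$ matrix. The eigenvector gives both the target allocation and the hard instances, and the lower bound becomes a pigeonhole argument. Second, we bound the regret of TS-HIR by the expected maximum of $K$ martingales. No semiparametric theory, central limit theorem, or empirical process argument is needed. We obtain the stated constants in the upper bounds. The general lower bound improves from $1/12$ to $1/8$ and holds for all strategies. We also make explicit two conditions on the model class that the original proof uses and that cannot be dropped.

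## 1 Introduction

In fixed-budget BAI, an experimenter spends $T$ rounds sampling from $K$ treatment arms and then recommends one. The loss, called the simple regret, is the amount by which the mean of that arm falls short of the best mean. For outcomes in $[0,1]$, Bubeck et al. (2011) give a worst-case lower bound of order $\sqrt{K/T}$ and show that uniform sampling attains it up to a factor of order $\sqrt{\log K}$.

Kato, Imaizumi, Ishihara, and Kitagawa (2023), henceforth KIIK, give a version that accounts for variances and contexts. Their main result, the asymptotic minimax optimality of TS-HIR, consists of lower bounds (their Theorems 3.4 and 3.7) and upper bounds (their Theorem 5.4 and the displays after it). For $K\ge3$, it places $\sqrt T$ times the worst-case regret asymptotically between $\frac1{12}\sqrt V$ and $\sqrt{2V\log K}$, where

$$V=\min_w\max_a\mathbb E^X\big[\sigma^a(X)^2/w(a|X)\big].$$

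Their lower bound passes through observed-data models, tangent sets, and efficient influence functions. Their upper bound starts from the asymptotic normality theorem of Hahn et al. (2011) and derives from it an exponential bound on the probability of misidentification.

Our proof rests on two observations. The first is that $V$ is the top eigenvalue of the matrix $(\mathbb E^X[\sigma^a(X)\sigma^b(X)])_{a,b}$. With a suitable weight on each round, every strategy gives some arm a share of the budget no larger than its squared eigenvector coordinate. We perturb that arm. The second is that the regret is controlled pathwise by the largest estimation error, as Manski and Tetenov (2015) observe for fixed designs. The effect of adaptive sampling then needs to be controlled only outside an event of probability $o(T^{-1/2})$, and Chebyshev's inequality does this.

In summary, we provide: (i) a formula for the target allocation ratio for every $K$, with or without contexts; (ii) one argument for both lower bounds, valid for all strategies; and (iii) a direct proof of the upper bounds for the unmodified TS-HIR strategy.

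**Organization.** Section 2 sets up the problem and Section 3 gives the lower bounds. Section 4 recalls the strategy, and Section 5 gives its upper bounds. Section 6 discusses the conditions and earlier work. The appendices contain the proofs.

## 2 Problem Setting

A bandit model $P$ is a law of $(Y^1,\dots,Y^K,X)$, where $K\ge2$, $Y^a$ is the potential outcome of arm $a\in[K]$, and $X\in\mathcal X$ is a context. The rounds $t=1,\dots,T$ use independent copies of this vector. In round $t$, a strategy $\pi$ sees $X_t$, draws an arm $A_t$, and observes $Y_t=Y_t^{A_t}$. The draw may depend on $X_t$, on the history $\mathcal F_{t-1}=\sigma(X_s,A_s,Y_s:s<t)$, and on independent randomization. After round $T$, the strategy recommends an arm $\widehat a_T$.

Let $\mu^a(P)=\mathbb E_P[Y^a]$, and let $\Delta^a(P)=\max_b\mu^b(P)-\mu^a(P)$ be the gap of arm $a$. The simple regret is $r_T=\Delta^{\widehat a_T}(P)$. For a class $\mathcal P^*$ of models, we study

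$$R_T(\pi)=\sup_{P\in\mathcal P^*}\sqrt T\,\mathbb E_P[r_T].$$

**Notation.** The conditional mean and standard deviation of $Y^a$ given $X=x$ are $\mu^a(P)(x)$ and $\sigma^a(P)(x)$. We write $\mathbb E^X$ for expectation over the context. The set $\mathcal W$ of allocation ratios consists of the measurable functions $w(a|x)>0$ with $\sum_aw(a|x)=1$.

## 3 Lower Bounds for the Worst-case Expected Simple Regret

### 3.1 Local Location-Shift Bandit Models

A model is *null* if all arms have the same mean.

**Definition 3.1 (KIIK).** A local location-shift class $\mathcal P^*$ has the following properties.

- (i) For each $a$, the laws of $(Y^a,X)$ have densities and are mutually absolutely continuous.
- (ii) The law of $X$ does not depend on $P$.
- (iii) For each $a$ and $x$, $\sigma^a(P)(x)^2$ is a Lipschitz function of $\mu^a(P)(x)$.
- (iv) The null models share the same conditional standard deviations $\sigma^a(x)$, which are bounded away from zero.
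- (v) The moments of the outcomes are bounded uniformly in $P$.
- (vi) For some constant $B$, $|\mu^a(P)(x)-\mu^b(P)(x)|\le B\,|\mu^a(P)-\mu^b(P)|$ for all $P,a,b,x$.

From (v) we use only the fourth moments. In this section $\mathcal X$ is arbitrary.

### 3.2 The Leading Factor

The matrix $M=(\mathbb E^X[\sigma^a(X)\sigma^b(X)])_{a,b\in[K]}$ is symmetric with positive entries. By Perron's theorem, its largest eigenvalue $V$ is simple and has a unit eigenvector $u$ with positive coordinates. Put $s(x)=\sum_au_a\sigma^a(x)$. The equation $Mu=Vu$ gives

$$\mathbb E^X[\sigma^a(X)s(X)]=Vu_a,\qquad \mathbb E^X[s(X)^2]=V.\tag{1}$$

For $w\in\mathcal W$, let $V^a(w)=\mathbb E^X[\sigma^a(X)^2/w(a|X)]$.

**Lemma 3.2.**

(a) The minimum of $\max_aV^a(w)$ over $\mathcal W$ is $V$. The almost surely unique minimizer is $w(a|x)=u_a\sigma^a(x)/s(x)$, and it has $V^a(w)=V$ for every $a$.

(b) If $K=2$, the minimum of $V^1(w)+V^2(w)$ is $V_{\rm N}:=\mathbb E^X[(\sigma^1(X)+\sigma^2(X))^2]$, and $V_{\rm N}\le2V$. The almost surely unique minimizer is the Neyman allocation $w(a|x)=\sigma^a(x)/(\sigma^1(x)+\sigma^2(x))$.

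See Appendix A for the proof.

### 3.3 Asymptotic Lower Bounds

A lower bound requires the class to contain alternatives to a null model. KIIK take it to contain certain tilted models (their Appendices D.2 and D.3). We need only the following consequence.

**Condition (A).** There is a null model $P_0\in\mathcal P^*$ with the following property. For each arm $a$ and all small $\epsilon\ne0$, the class contains a model $P_{a,\epsilon}$ that changes only the conditional law of $Y^a$ given $X$, and

$$\liminf_{\epsilon\to0}\frac{\mu^a(P_{a,\epsilon})-\mu^a(P_0)}{\epsilon}\ge Vu_a,\qquad k_{a,\epsilon}(x)\le\frac{\epsilon^2}2s(x)^2+\rho_{a,\epsilon}(x).\tag{2}$$

Here $k_{a,\epsilon}(x)$ is the Kullback–Leibler (KL) divergence $\mathrm{KL}(P_0\|P_{a,\epsilon})$ of the laws of $Y^a$ given $X=x$, and $\rho_{a,\epsilon}\ge0$ satisfies $\mathbb E^X[\rho_{a,\epsilon}(X)]=o(\epsilon^2)$.

For conditionally Gaussian outcomes, adding $\epsilon\sigma^a(X)s(X)$ to $Y^a$ gives (2) with $\rho_{a,\epsilon}=0$. For a general null model, put

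$$g^a=s(X)\,\frac{Y^a-\mu^a(P_0)(X)}{\sigma^a(X)}.$$

**Lemma 3.3.** Let $P_{a,\epsilon}$ be obtained by multiplying the conditional density of $Y^a$ by $1+\tanh(\epsilon g^a)$ and renormalizing given $X$. If $\mathcal P^*$ contains these models for small $\epsilon$, then (A) holds.

KIIK use one such tilt for each allocation that a strategy may produce. Up to the scale of $\epsilon$, ours is the one for the allocation in Lemma 3.2(a).

**Theorem 3.4.** Under (A), every strategy $\pi$ satisfies

$$\liminf_{T\to\infty}R_T(\pi)\ \ge\ \frac18\sqrt V=\frac18\min_{w\in\mathcal W}\max_{a\in[K]}\sqrt{\mathbb E^X\!\left[\frac{\sigma^a(X)^2}{w(a|X)}\right]}.$$

Both statements are proved in Appendix B. KIIK state the bound with $1/12$ for *null consistent* strategies, which recommend each arm with probability tending to $1/K$ under null models. For those strategies, our proof needs (A) only for $\epsilon>0$.

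Their other two lower bounds need no separate argument. Without contexts, $M$ has rank one, so $V=\sum_a(\sigma^a)^2$. For two arms, $V\ge V_{\rm N}/2$ and $8\sqrt2<12$.

**Corollary 3.5.** Under (A), every strategy has $\liminf_TR_T(\pi)\ge\frac18\sqrt{\sum_a(\sigma^a)^2}$ when there are no contexts, and $\liminf_TR_T(\pi)>\frac1{12}\sqrt{V_{\rm N}}$ when $K=2$.

## 4 The TS-HIR Strategy

KIIK analyze this strategy for discrete contexts. As in Hahn et al. (2011), whose theorem they use, we take this to mean that $\mathcal X$ is finite. Write $p(x)=\mathbb P(X=x)>0$.

### 4.1 Target Allocation Ratio

The target $w^*$ is the minimizer in Lemma 3.2(a) if $K\ge3$, and the minimizer in Lemma 3.2(b) if $K=2$. It depends continuously on the positive numbers $p(x)$ and $\sigma^a(x)$, because the eigenvalue $V$ is simple.

### 4.2 Sampling and Recommendation Rules

Fix $w^{(1)}\in\mathcal W$ and $r\in(0,1)$. Following KIIK, we take $r$ small enough for the target to be reachable, so that $rw^{(1)}(a|x)<w^*(a|x)$ for all $a,x$. Let $n=\lceil rT\rceil$.

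**Stage 1.** Draw each arm once, and then draw $A_t\sim w^{(1)}(\cdot|X_t)$ up to round $n$. Let $\widehat p(x)$ be the frequency of $x$ in this stage, and let $\widehat\sigma^a(x)^2$ be the sample variance in the cell $(a,x)$. Substituting these into $V^a$ defines $\widehat V^a$.

**Stage 2.** Choose the allocation $w^{(2)}$ so that $w=rw^{(1)}+(1-r)w^{(2)}$ minimizes $\max_a\widehat V^a(w)$ if $K\ge3$, or $\widehat V^1(w)+\widehat V^2(w)$ if $K=2$. Draw $A_t\sim w^{(2)}(\cdot|X_t)$ for $t>n$.

**Recommendation.** Let $I_t^{ax}=\mathbf 1[A_t=a,X_t=x]$, $N_{ax}=\sum_{t\le T}I_t^{ax}$, and $N_x=\sum_aN_{ax}$. Recommend an arm that maximizes the estimator of Hirano et al. (2003),

$$\widehat\mu^a=\frac1T\sum_x\frac{N_x}{N_{ax}}\sum_{t\le T}I_t^{ax}Y_t.$$

Ties, empty cells, and zero sample variances may be handled in any way. We denote this strategy by $\pi^{\rm HIR}$.

To obtain uniform bounds, we let the model $P_T\in\mathcal P^*$ vary with the budget, which may run through a subsequence. We write $\xi_T\xrightarrow{*}\xi$ if $\mathbb P_{P_T}(|\xi_T-\xi|>\eta)=O(1/T)$ for every fixed $\eta>0$.

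**Lemma 4.1.** If $\sigma^a(P_T)(x)\to\sigma^a(x)$ for all $a,x$, then $N_{ax}/T\xrightarrow{*}p(x)w^*(a|x)$ for all $a,x$.

See Appendix C for the proof.

## 5 Asymptotic Minimax Optimality of the TS-HIR Strategy

### 5.1 Upper Bound for an Expected Maximum

The following inequality, proved in Appendix D, replaces both asymptotic normality and the bound on the probability of misidentification.

**Lemma 5.1.** For $a\in[K]$, let $(d_t^a)_{t\le T}$ be martingale differences with finite third moments for a filtration $(\mathcal G_t)$. Put $Z^a=\sum_td_t^a$ and $v^a=\sum_t\mathbb E[(d_t^a)^2|\mathcal G_{t-1}]$. For every $\beta>0$,

$$\mathbb E\max_aZ^a\le\frac{\log K}\beta+\frac\beta2\,\mathbb E\max_av^a+\frac{\beta^2}3\sum_{a,t}\mathbb E|d_t^a|^3.$$

### 5.2 Asymptotic Minimax Optimality

KIIK express their upper bound through the null variances. The last step of their proof (their Appendix H) identifies $\sigma^a(P)(x)$ with $\sigma^a(x)$. We need this identification only in the limit, and only near ties.

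**Condition (B).** If $P_j\in\mathcal P^*$ and the smallest positive gap of $P_j$ tends to zero, then $\sigma^a(P_j)(x)\to\sigma^a(x)$ for all $a,x$.

This holds in any location-shift class in the usual sense, where variances do not depend on $P$. It also follows from (iii) and (iv) whenever each value $\mu^a(P)(x)$ is taken, at the same $a$ and $x$, by some null model in the class. Section 6.1 shows that the bound can fail without it.

**Theorem 5.2 (Asymptotic minimax optimality).** Assume (B). If $K\ge3$, then

$$\limsup_{T\to\infty}R_T(\pi^{\rm HIR})\le\sqrt{2V\log K}=\max_{a\ne b}\sqrt{\log K\;\mathbb E^X\!\left[\frac{\sigma^a(X)^2}{w^*(a|X)}+\frac{\sigma^b(X)^2}{w^*(b|X)}\right]}.$$

If $K=2$, then

$$\limsup_{T\to\infty}R_T(\pi^{\rm HIR})\le\frac12\sqrt{\mathbb E^X\big[(\sigma^1(X)+\sigma^2(X))^2\big]}.$$

See Appendix E for the proof. Without contexts, the first bound is $\sqrt{2\log K\sum_a(\sigma^a)^2}$, which implies the bound $2\log K\sqrt{\sum_a(\sigma^a)^2}$ displayed by KIIK.

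Theorems 3.4 and 5.2 differ by a factor of $8\sqrt{2\log K}$ for $K\ge3$, and by at most $4\sqrt2$ for $K=2$, whatever the variances. This agreement of leading factors is the optimality that KIIK assert.

## 6 Discussion and Related Work

### 6.1 On Conditions (A) and (B)

The Gaussian shifts in Section 3.3 preserve variances, so they satisfy both conditions. Bounded examples exist too. Let $\mathcal X$ be finite, and suppose that the standardized outcome $\xi=g^a/s(X)$ is bounded and has a symmetric conditional density. Multiply that density by

$$1+\theta\xi+\theta^2\,\frac{\xi^2-1}{\operatorname{Var}(\xi^2|X)},\qquad\theta=\epsilon s(X).\tag{3}$$

For small $\epsilon$, the result is a density with mean $\theta$, variance $1$, and KL divergence $\theta^2/2+O(|\theta|^3)$. Thus (2) holds and the variances are unchanged.

Neither condition can be dropped. A class with only null models has zero regret, so the lower bound needs a condition such as (A).

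For (B), take no contexts. Let $P_0$ have all arms uniform on $[-1,1]$. Form a class from the small nonzero shifts (3) of $P_0$ and a single null model, whose arms have a positive density on $[-1,1]$, mean $1/2$, and variance $\tau^2$. This class satisfies (i)–(vi), and $V=K\tau^2$. The proof of Theorem 3.4 does not use that $P_0$ belongs to the class, so every strategy has $\liminf_TR_T\ge\frac18\sqrt{K/3}$. For small $\tau$, this exceeds the bounds of Theorem 5.2. The same is true in every larger class satisfying (i)–(vi).

### 6.2 Comparison with Earlier Proofs

| Step | KIIK | This paper |
|---|---|---|
| Target allocation | Lagrange multipliers; smoothness assumed | Cauchy–Schwarz and an eigenvector |
| Lower bound | Strategy-dependent submodels and efficient influence functions | Fixed alternatives and the pigeonhole principle |
| Two-armed lower bound | A second construction | A corollary |
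| Adaptive sampling | The limit theorem of Hahn et al. (2011) | Chebyshev's inequality |
| Regret | Cumulant expansion, Chernoff bound, and a threshold on the gaps | A pathwise inequality and Lemma 5.1 |

The misidentification bound of KIIK holds beyond a budget that depends on $P$. Working along sequences $P_T$ gives the uniformity that a supremum over $P$ requires. We do not treat their extensions on the probability of misidentification or on the AS-AIPW strategy.

For two arms, Adusumilli (2022) proves exact minimax optimality of the Neyman allocation using local asymptotics and diffusion limits. Kato (2024) studies two arms with fixed variances and no contexts, using an augmented inverse probability weighting estimator and a misidentification bound from earlier work. Neither covers $K\ge3$, and we use neither result.

### 6.3 Sources of the Ideas

Perturbing an under-sampled arm and applying Pinsker's inequality is the standard method of Auer et al. (2002); see also Kaufmann et al. (2016). The tilt in Lemma 3.3 is the one that KIIK take from van der Vaart (1998, Chapter 25). Perron eigenvectors solve related equal-precision allocation problems in survey sampling (Niemiro and Wesołowski, 2001; Wesołowski and Wieczorkowski, 2015). Manski and Tetenov (2015, Proposition 2) bound regret by an expected maximum of estimation errors, for fixed designs and bounded outcomes. The function $\log(1+z+z^2/2)$ in Appendix D is the device of Catoni (2012).

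What we add is the use of the eigenvector to reduce the contextual lower bound to a weighted count of draws, and the direct reduction of the adaptive HIR rule to a maximum of martingales.

## 7 Conclusion

We proved the variance-dependent minimax bounds of KIIK by elementary means. One eigenvector determines the leading factor, the target allocation, and the hard instances. For the upper bound, it is enough that the cell counts approach their targets with failure probability $O(1/T)$.

## References

Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 48–77.

Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 1832–1852.

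Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics*, 29, 96–108.

Hirano, K., Imbens, G., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71, 1161–1189.

Kato, M. (2024). Minimax optimal simple regret in two-armed best-arm identification. arXiv:2412.17753.

Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. (2023). Asymptotically optimal fixed-budget best arm identification with variance-dependent bounds. arXiv:2302.02988.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 1–42.

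Manski, C. F. and Tetenov, A. (2015). Clinical trial design enabling ε-optimal treatment rules. arXiv:1509.07913.

Niemiro, W. and Wesołowski, J. (2001). Fixed precision optimal allocation in two-stage sampling. *Applicationes Mathematicae*, 28, 73–82.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wesołowski, J. and Wieczorkowski, R. (2015). An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. arXiv:1503.08686.

## Appendix A. Proof of Lemma 3.2

For positive numbers $c_a$ and a positive probability vector $(w_a)$, Cauchy–Schwarz gives $\sum_ac_a^2/w_a\ge(\sum_ac_a)^2$, with equality exactly when $w_a\propto c_a$. Taking $c_a=u_a\sigma^a(x)$ gives

$$\max_aV^a(w)\ge\sum_au_a^2V^a(w)\ge\mathbb E^X[s(X)^2]=V.$$

Equality forces $w(a|x)=u_a\sigma^a(x)/s(x)$ almost surely. For this $w$, (1) gives $V^a(w)=\mathbb E^X[\sigma^as]/u_a=V$. This proves (a).

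For (b), take $c_a=\sigma^a(x)$, and note that $V_{\rm N}=(1,1)M(1,1)^\top\le2V$. ∎

## Appendix B. Proof of the Asymptotic Lower Bound

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $P_0$.

**Proof of Lemma 3.3.** Write $g=g^a$, so that $\mathbb E_0[g|X]=0$ and $\mathbb E_0[g^2|X]=s^2$. The normalizer $c_\epsilon=1+\mathbb E_0[\tanh(\epsilon g)|X]$ satisfies

$$|c_\epsilon-1|\le\rho_{a,\epsilon}:=\mathbb E_0\big[\,|\tanh(\epsilon g)-\epsilon g|\ \big|\ X\big].$$

Since $|\tanh z-z|\le\min(z^2,|z|^3)$, we have $c_\epsilon\to1$ pointwise, and dominated convergence gives $\mathbb E^X[\rho_{a,\epsilon}]=o(\epsilon^2)$. From $1+\tanh z=e^z/\cosh z$ and $\log\cosh z\le z^2/2$,

$$k_{a,\epsilon}=\mathbb E_0[\log\cosh(\epsilon g)|X]+\log c_\epsilon\le\epsilon^2s^2/2+\rho_{a,\epsilon}.$$

Finally,

$$\frac{\mu^a(P_{a,\epsilon})-\mu^a(P_0)}\epsilon=\mathbb E_0\!\left[\frac{\sigma^a}{s}\cdot\frac{g\tanh(\epsilon g)}{\epsilon\,c_\epsilon}\right].$$

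The integrand is nonnegative and tends to $\sigma^ag^2/s$. By Fatou's lemma, the lower limit is at least $\mathbb E^X[\sigma^as]=Vu_a$. ∎

**Proof of Theorem 3.4.** Define the weighted share of arm $a$ by

$$q_a=\frac1{TV}\,\mathbb E_0\sum_{t\le T}\mathbf 1[A_t=a]\,s(X_t)^2.$$

By (1), $\sum_aq_a=1=\sum_au_a^2$. Hence some arm $a$ has $q_a\le u_a^2$. This arm may depend on $T$, but the $o(1)$ terms below are uniform over the finitely many arms.

Let $|\epsilon|=1/(2u_a\sqrt{TV})$. If $\mathbb P_0(\widehat a_T\ne a)\ge1/2$, take $\epsilon>0$ and $E=\{\widehat a_T\ne a\}$. Otherwise take $\epsilon<0$ and $E=\{\widehat a_T=a\}$. In both cases $\mathbb P_0(E)\ge1/2$. Put $Q=P_{a,\epsilon}$, which lies in $\mathcal P^*$ for large $T$. By (2), the regret under $Q$ on $E$ is at least

$$(1-o(1))\,|\epsilon|Vu_a=\big(\tfrac12-o(1)\big)\sqrt{V/T}.$$

In the likelihood ratio of the whole experiment, the factors from the contexts, the strategy, and the other arms cancel. Therefore

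$$\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)=\mathbb E_0\sum_{t\le T}\mathbf 1[A_t=a]\,k_{a,\epsilon}(X_t)\le\frac{\epsilon^2}2TVq_a+o(T\epsilon^2)\le\frac18+o(1).$$

Pinsker's inequality, $|\mathbb P_0(E)-\mathbb P_Q(E)|\le\sqrt{\mathrm{KL}/2}$, gives $\mathbb P_Q(E)\ge\frac14-o(1)$. Thus $\sqrt T\,\mathbb E_Q[r_T]\ge\frac18\sqrt V-o(1)$.

A null consistent strategy has $\mathbb P_0(\widehat a_T\ne a)\ge\frac12-o(1)$, so for it we may always take $\epsilon>0$. ∎

## Appendix C. Proof of Lemma 4.1

We use two facts about $\xrightarrow{*}$.

- **(F1)** It is preserved by any map that is continuous at the limit, a constant vector. This follows from the definition.
- **(F2)** If $D_t$ are martingale differences with uniformly bounded second moments, then $T^{-1}\sum_{t\le m}D_t\xrightarrow{*}0$ for deterministic $m\le T$. This is Chebyshev's inequality.

Let $e_t=Y_t-\mu^{A_t}(P_T)(X_t)$ and $\mathcal G_{t-1}=\sigma(\mathcal F_{t-1},X_t,A_t)$, with $\mathcal G_T=\mathcal F_T$. Given $\mathcal G_{t-1}$, the residual $e_t$ has mean zero and variance $\sigma^{A_t}(P_T)(X_t)^2$. Because $\mathcal X$ is finite, (ii) and (v) bound its conditional fourth moment, and all conditional means, uniformly.

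For $t>K$ in Stage $j$, we have $\mathbb E[I_t^{ax}|\mathcal F_{t-1}]=p(x)w^{(j)}(a|x)$. So for any sequence $P_T$, (F2) gives

$$\frac1T\sum_{t\le n}I_t^{ax}\xrightarrow{*}r\,p(x)w^{(1)}(a|x)>0,\qquad \frac{N_{ax}}T-p(x)\big(rw^{(1)}+(1-r)w^{(2)}\big)(a|x)\xrightarrow{*}0.\tag{4}$$

Apply (F2) over Stage 1 also to $I_t^{ax}e_t$ and $I_t^{ax}(e_t^2-\sigma^a(P_T)(x)^2)$. The sample variance in a cell is the average of $e_t^2$ there minus the squared average of $e_t$. Hence (4), (F1), and the hypothesis give $(\widehat p,\widehat\sigma)\xrightarrow{*}(p,\sigma)$.

Let $\widehat w$ be the target computed from $(\widehat p,\widehat\sigma)$. By (F1), $\widehat w\xrightarrow{*}w^*$. Outside an event of probability $O(1/T)$, we therefore have $\widehat w>rw^{(1)}$, so $\widehat w$ is feasible in Stage 2. By Lemma 3.2 it is then the unique minimizer, and $rw^{(1)}+(1-r)w^{(2)}=\widehat w$. The second part of (4) finishes the proof. ∎

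## Appendix D. Proof of Lemma 5.1

Let $\phi(z)=\log(1+z+z^2/2)$. The function $z-\phi(z)$ vanishes at zero and has derivative $z^2/(1+(1+z)^2)\in[0,z^2]$. Thus $z\le\phi(z)+|z|^3/3$, and

$$\beta Z^a\le H^a+\frac{\beta^2}2v^a+\frac{\beta^3}3\sum_t|d_t^a|^3,\qquad\text{where } H^a=\sum_t\phi(\beta d_t^a)-\frac{\beta^2}2v^a.$$

We have $\mathbb E[e^{\phi(\beta d_t^a)}|\mathcal G_{t-1}]=1+\frac{\beta^2}2\mathbb E[(d_t^a)^2|\mathcal G_{t-1}]$. Since $1+y\le e^y$, successive conditioning gives $\mathbb Ee^{H^a}\le1$. By Jensen's inequality, $\mathbb E\max_aH^a\le\log\sum_a\mathbb Ee^{H^a}\le\log K$. Now take the maximum over $a$ in the display, take expectations, and divide by $\beta$. ∎

## Appendix E. Proof of Theorem 5.2

Choose a subsequence of budgets and models $P_T\in\mathcal P^*$ along which $\sqrt T\,\mathbb E_{P_T}[r_T]$ tends to $\limsup_TR_T(\pi^{\rm HIR})$. After passing to a further subsequence, either all positive gaps exceed a fixed $\delta>0$, or the smallest positive gap tends to zero. We drop $P_T$ from the notation. By (v), $r_T$ is uniformly bounded, so an event of probability $O(1/T)$ contributes $o(1)$ to $\sqrt T\,\mathbb E[r_T]$.

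Let $e_t$ and $\mathcal G_t$ be as in Appendix C, and put $S_{ax}=\sum_{t\le T}I_t^{ax}e_t$. Then $\mathbb ES_{ax}=0$ and $\mathbb ES_{ax}^2=O(T)$. When no cell is empty,

$$\widehat\mu^a=\sum_x\frac{N_x}T\mu^a(x)+\frac1T\sum_x\frac{N_x}{N_{ax}}S_{ax}.\tag{5}$$

**Step 1: gaps bounded away from zero.** By the first part of (4), the ratios $N_x/N_{ax}$ are bounded by a constant outside an event of probability $O(1/T)$. By (F2), $N_x/T\xrightarrow{*}p(x)$ and $S_{ax}/T\xrightarrow{*}0$. Hence (5) gives $\widehat\mu^a-\mu^a\xrightarrow{*}0$. If all positive gaps exceed $\delta$, then $\mathbb P(r_T>0)=O(1/T)$ and $\sqrt T\,\mathbb E[r_T]\to0$.

We may therefore assume that the smallest positive gap tends to zero. By (B), Lemma 4.1 applies.

**Step 2: reduction to a maximum.** Fix $0<\eta<1/B$. Let $G$ be the event that no cell is empty and

$$\sum_x\left|\frac{N_x}T-p(x)\right|\le\eta,\qquad\max_{a,x}\left|\frac{N_x}{N_{ax}}-\frac1{w^*(a|x)}\right|\le\eta.$$

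By Lemma 4.1 and (F1), $\mathbb P(G^c)=O(1/T)$. Define

$$Z^a=\frac1{\sqrt T}\sum_x\frac{S_{ax}}{w^*(a|x)}=\sum_{t\le T}d_t^a,\qquad d_t^a=\frac{\mathbf 1[A_t=a]\,e_t}{\sqrt T\,w^*(a|X_t)}.$$

Let $a^*$ be a best arm. On $G$, condition (vi) gives, for every arm $b$,

$$\sum_x\frac{N_x}T\big(\mu^{a^*}(x)-\mu^b(x)\big)\ge(1-B\eta)\Delta^b.$$

Take $b=\widehat a_T$ and substitute (5) into $\widehat\mu^{a^*}\le\widehat\mu^b$. This yields

$$(1-B\eta)\sqrt T\,r_T\mathbf 1_G\le\max_aZ^a-Z^{a^*}+\frac\eta{\sqrt T}\sum_{a,x}|S_{ax}|.$$

The inequality also holds off $G$, because its right side is nonnegative. We have $\mathbb EZ^{a^*}=0$, and the last term has expectation at most $C\eta$, with $C$ independent of $T$ and $\eta$. Taking expectations, and letting $T\to\infty$ and then $\eta\to0$, we obtain

$$\limsup_T\sqrt T\,\mathbb E[r_T]\le\limsup_T\mathbb E\max_aZ^a.\tag{6}$$

**Step 3: the expected maximum.** The $d_t^a$ are martingale differences for $(\mathcal G_t)$, with $\sum_{a,t}\mathbb E|d_t^a|^3=O(T^{-1/2})$ and

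$$v^a=\sum_t\mathbb E[(d_t^a)^2|\mathcal G_{t-1}]=\sum_x\frac{N_{ax}}T\,\frac{\sigma^a(P_T)(x)^2}{w^*(a|x)^2}.$$

The variables $v^a$ are uniformly bounded. By Lemma 4.1 they converge to $V^a(w^*)$ in probability, and hence in $L^1$.

If $K\ge3$, then $V^a(w^*)=V$ for all $a$, which also gives the equality in the theorem. Lemma 5.1 with $\beta=\sqrt{(2\log K)/V}$ bounds the right side of (6) by $\sqrt{2V\log K}$.

If $K=2$, then $\mathbb EZ^1=\mathbb EZ^2=0$ and $d_t^1d_t^2=0$. Therefore

$$\mathbb E\max(Z^1,Z^2)=\tfrac12\mathbb E|Z^1-Z^2|\le\tfrac12\sqrt{\mathbb E[v^1+v^2]}\ \longrightarrow\ \tfrac12\sqrt{V_{\rm N}}.$$

Together with (6), this proves the theorem. ∎
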